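# When Small Queries Determine All Queries: Halting the Search for Belief Networks in Pseudo-independent Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pseudo-independent domain, a search that examines a few variables at a time can miss a dependence among many. Suppose that such a search returns a network that is correct on all queries of at most $k$ variables. We determine the structures for which this guarantees correct answers to queries of every size.

If the variables have boundedly many values and the learned structure has bounded pathwidth, then the probability of every conjunction of findings is correct to within $2^{-\Omega(k)}$. The bound does not depend on the number of variables or on the parameters of the network, and nothing is assumed about the domain. The exponential rate is optimal. If the pathwidth is unbounded, no fixed $k$ gives any guarantee. Even a tree over four-valued variables can be exact on all $k$-queries and assign probability above 0.99 to a tuple whose true probability is below 0.01.

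From the positive result we derive a guarantee on all queries for local optima of multi-link search, and a polynomial-time halting test that is sound in every domain. We also obtain agnostic learning of conjunctions under every network of bounded pathwidth.

**Topics:** Computational theory of learning, belief networks, multi-link search, limited independence, approximate inclusion-exclusion.

## 1 Introduction

A belief network is usually learned in order to answer queries about a probabilistic domain model (PDM). The learning algorithm tests small sets of variables, whereas a query may combine hundreds of findings. In a *pseudo-independent* (PI) model, a set of variables is dependent although its small subsets look independent. Such models defeat single link search [16]. Multi-link search [12, 15] finds the small ones, but every fixed lookahead misses some.

Xiang [15] asked when the search can nevertheless be halted. He proposed to make learning inference-oriented: admit only *$k$-queries*, which mention at most $k$ variables, and search until these are answered correctly. Later work on learning for prediction also measures accuracy on small sets of variables [7, 8]. This leaves open what the network is worth on all other queries.

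Two extreme cases are classical. For arbitrary distributions on $n$ variables, Linial and Nisan [14] showed that marginals of order about $\sqrt n$ are needed to approximate the probability of a conjunction. If the learned network has no links, Even, Goldreich, Luby, Nisan and Veličković [9] showed that order $O(\log(1/\epsilon))$ gives error $\epsilon$. In cryptography, agreement of marginals is called bounded indistinguishability [6]. Bogdanov et al. [5] obtained bounds independent of $n$ for distributions sampled by low-degree polynomials over $GF(2)$. To our knowledge, no such bound was known for general Markov chains with a bounded number of states.

In this paper, we characterize the structures that admit a bound independent of $n$. Let the learned network $Q$ have pathwidth at most $w$, with at most $D$ values per variable. Let $P$ be any PDM on which $Q$ answers all $k$-queries correctly. We prove that every conjunction $C$ satisfies

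$$|P(C)-Q(C)|\le 2\exp\!\left(-\frac{k}{c\,D^{6(w+1)}}\right),$$

where $c$ is an absolute constant. No positivity, stationarity or decay of correlation is needed, and $P$ may contain PI submodels of any size. Conversely, every graph of sufficiently large pathwidth carries a network whose error is close to 1. Bounded clique size, which makes inference efficient, is therefore not enough.

## 2 Queries and agreement

Let $N=\{X_1,\ldots,X_n\}$ be a set of $n\ge2$ variables, each with at most $D\ge 2$ values. A PDM is a probability distribution over $N$. A graph $G$ on $N$ is an *I-map* of a PDM $Q$ if separation in $G$ implies conditional independence in $Q$. We then call $Q$ a *network over $G$*. This covers decomposable Markov networks (DMNs), and Bayesian networks through their moral graphs.

A *conjunction* is an event of the form $\{X_1\in Z_1,\ldots,X_n\in Z_n\}$, where $Z_i$ is any set of values of $X_i$. Every tuple of every subset of $N$ is a conjunction.

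**Definition 1 (Agreement)** *Two PDMs* $k$-agree *if they have the same marginal on every set of at most $k$ variables. The* query error *$e_k(G)$ is the supremum of $|P(C)-Q(C)|$ over all networks $Q$ over $G$, all PDMs $P$ that $k$-agree with $Q$, and all conjunctions $C$.*

The bound $D$ is understood in this notation. Only $Q$ is required to respect $G$. The query error also controls posteriors. If $a$ and $b$ are tuples and $P(b),Q(b)>0$, then

$$|P(a|b)-Q(a|b)|\le\frac{|P(a,b)-Q(a,b)|+P(a|b)\,|P(b)-Q(b)|}{Q(b)}\le\frac{2e_k(G)}{Q(b)}. \tag{1}$$

A *path decomposition* of $G$ is a sequence of sets $K_1,\ldots,K_T\subseteq N$ such that each link lies in some $K_t$, and each variable belongs to a nonempty run of consecutive sets. Its width is $\max_t|K_t|-1$. The *pathwidth* of $G$ is the least possible width. By deleting sets that are contained in a neighbour, we may assume $T\le n$. Markov chains of fixed order have bounded pathwidth, and so do dynamic networks with a fixed number of variables per time slice.

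A function has *degree* at most $k$ if it is a sum of functions of at most $k$ variables each. We use the standard method of bounding an event between two such functions [1, 2]. Suppose that $f^-\le 1_C\le f^+$ everywhere and that both $f^-$ and $f^+$ have degree at most $k$. If $P$ and $Q$ $k$-agree, then $P(C)$ and $Q(C)$ both lie between $\mathbb E_Qf^-$ and $\mathbb E_Qf^+$. Hence

$$|P(C)-Q(C)|\le \mathbb E_Q(f^+-f^-). \tag{2}$$

## 3 Why is inclusion-exclusion not enough?

A conjunction holds when the number of its violated conditions is zero. If the variables are independent and the conjunction is not too improbable, this number has a light tail. Truncated inclusion-exclusion then supplies $f^-$ and $f^+$.

The argument fails once there are links. Consider a machine that with probability one half never breaks, and otherwise breaks at a random time and emits a burst of errors. The length of the burst may depend arbitrarily on that time. The conjunction "no error" is probable, yet the number of errors can have an arbitrarily heavy tail.

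Here one should count breakdowns and not errors. A general chain has no designated broken state, and the chance of avoiding further violations may cross a given threshold many times. We shall construct a substitute for breakdowns, which we call alarms. An alarm may be false, so the construction must be restarted after each one. The second main step is to show that few restarts are needed.

## 4 Conjunctions in a Markov chain

In this section, $S_1,\ldots,S_T$ is a Markov chain with law $Q$. Its state spaces are finite, and its transition matrices are arbitrary and may vary with time. For each time $t$ we are given a set $A_t$ of at most $s$ *allowed* states, where $s\ge2$. Put

$$C=\{S_t\in A_t\text{ for all }t\}.$$

We add a time 0 with a single, allowed state. Transitions out of states of probability zero are fixed arbitrarily. We write $Q_{t,x}$ for the law of the chain started from state $x$ at time $t$. Degrees are counted in the variables $S_t$.

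### 4.1 Alarms

An *alarm at time $t$* is an event determined by $S_t$ and at most one earlier state. It *rings* when the event occurs.

**Proposition 2** *Let $0\le t_0\le h\le T$ and $0<\theta<1$, and put $\lambda=\theta/(3(s+1))$. There is a family of alarms, involving only times in $(t_0,h]$ and with at most $s+1$ alarms at each time, such that the following hold.*

**(A1)** *For every sequence of states, if $S_t\notin A_t$ with $t_0<t\le h$, then an alarm rings at or before time $t$.*

**(A2)** *If an alarm rings at time $t$ and $S_t=y$, then*

$$Q_{t,y}(S_u\in A_u\text{ for }t\le u\le h)\le s\theta .$$

**(A3)** *The number $Y$ of alarms that ring satisfies $\mathbb E\,e^{\lambda Y}\le2$ under each $Q_{t_0,x}$.*

Proof:

We construct levels $i=1,\ldots,s+1$. Level $i$ consists of a set $J_i$ of times and a condition $S_t\in A^i_t$ for each $t\in J_i$. Start with $J_1=\{t_0+1,\ldots,h\}$ and $A^1_t=A_t$. Given level $i$, define

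$$g_i(t,y)=Q_{t,y}(S_u\in A^i_u\text{ for all }u\in J_i\text{ with }u\ge t)\qquad(t_0<t\le h),$$

$$B^i_t=\{y\in A^i_t: g_i(t,y)\ge\theta\}\qquad(t\in J_i).$$

The next level keeps only the times at which a state was removed:

$$J_{i+1}=\{t\in J_i:B^i_t\ne A^i_t\},\qquad A^{i+1}_t=B^i_t .$$

Then $|A^i_t|\le s+1-i$ for $t\in J_i$, and so $J_{s+2}$ is empty.

For $t\in J_i$, let $t^-$ be the preceding element of $J_i$. The alarm of level $i$ at time $t$ is the event

$$S_t\notin A^i_t\quad\text{and}\quad S_{t^-}\in B^i_{t^-}.$$

The second requirement is omitted if $t$ is the first element of $J_i$.

To prove A1, suppose that a condition of level $i$ is violated, for the first time at $t$. If the alarm of level $i$ at time $t$ does not ring, then $t^-$ exists and $S_{t^-}\in A^i_{t^-}\setminus B^i_{t^-}$. Thus $t^-\in J_{i+1}$, and a condition of level $i+1$ is violated before $t$. Since $J_{s+2}$ is empty, repeating this argument leads to an alarm that rings.

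To prove A2, we first show that $g_i(t,y)\le g_{i+1}(t,y)+\theta$. A trajectory from $(t,y)$ that satisfies level $i$ and violates level $i+1$ must visit some $A^i_u\setminus B^i_u$. At the first such visit, its probability of satisfying the remaining conditions of level $i$ is below $\theta$. This proves the inequality. If an alarm of level $i$ rings at time $t$ and $S_t=y$, then $g_i(t,y)=0$. Hence $g_1(t,y)\le(i-1)\theta\le s\theta$.

To prove A3, let $Y_i$ count the alarms of level $i$ that ring. When one rings, the state is outside $B^i$. Before another can ring, the chain must visit $B^i_u$ at a later time $u\in J_i$. From the first such visit, it has probability at least $\theta$ of never violating level $i$ again. Therefore

$$Q_{t_0,x}(Y_i\ge j+1)\le(1-\theta)^j\qquad(j\ge0).$$

With $b=1+\theta/2$, comparison with a geometric variable gives

$$\mathbb E\,b^{Y_i}\le\frac{\theta b}{1-(1-\theta)b}=\frac{2+\theta}{1+\theta}\le2 .$$

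Since $e^{\theta/3}\le b$, Hölder's inequality gives $\mathbb E\,e^{\lambda Y}\le\prod_{i=1}^{s+1}(\mathbb E\,b^{Y_i})^{1/(s+1)}\le2$. $\square$

### 4.2 Deciding the conjunction in few rounds

From now on we fix

$$\alpha=\frac1{2(s+2)},\qquad\theta=\frac{\alpha^2}{8s},\qquad\lambda=\frac{\theta}{3(s+1)} .$$

Thus $1/\lambda=O(s^4)$. The following algorithm is used only in the proof.

**Algorithm 1**

*Input:* a sequence of states. Start at $t=0$ and repeat the following *round*.

1. Let $x=S_t$. Choose the *horizon* $h$ as the largest time in $[t,T]$ such that $Q_{t,x}(S_u\in A_u\text{ for }t\le u\le h)\ge\alpha$.
2. Take the alarms of Proposition 2 for $(t,h]$. Let $t'$ be the first time at which one rings. If none rings, let $t'=\min(h+1,T)$.
3. If $S_{t'}\notin A_{t'}$, reject. Otherwise, accept if $t'=T$, and start a new round at $t'$ if $t'<T$.

Each round starts at an allowed state, so its horizon exists, and $t'>t$. By A1, all states strictly between $t$ and $t'$ are allowed. Hence, on every sequence, the algorithm accepts iff $C$ holds.

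**Proposition 3** *Under $Q$, the probability that Algorithm 1 has not stopped after $m(s+2)$ rounds is at most $2^{-m}$.*

Proof:

Rounds begin at stopping times. It therefore suffices to show that, from the start of any round, the algorithm stops within $s+2$ rounds with probability at least $1/2$.

Call a round an *escape* if no alarm rings and the algorithm continues. In an escape, $h<T$ and all states up to time $h+1$ are allowed. By the maximality of $h$, this has probability below $\alpha$. So with probability at least $1-(s+2)\alpha=1/2$, none of the next $s+2$ rounds is an escape.

It remains to show that $s+2$ consecutive rounds cannot all end with an alarm. Suppose that they do, and let round $j$ start at $(t_j,x_j)$ with horizon $h_j$. For $j\ge2$, consider the chain started at $(t_j,x_j)$. It stays allowed through $h_j$ with probability at least $\alpha$. By A2, it stays allowed through $h_{j-1}$ with probability at most $\alpha^2/8$. Hence $h_j<h_{j-1}$.

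Put $t^*=t_{s+2}$, so that $t_j\le t^*\le h_j$ for all $j$. For $y\in A_{t^*}$ define

$$\gamma_j(y)=Q_{t^*,y}(S_u\in A_u\text{ for }t^*\le u\le h_j),$$

$$\mu_j(y)=Q_{t_j,x_j}(S_{t^*}=y,\text{ and }S_u\in A_u\text{ for }t_j\le u\le t^*).$$

Each $\mu_j$ has total mass at most 1. The two bounds above become

$$\sum_y\mu_j(y)\gamma_j(y)\ge\alpha,\qquad\sum_y\mu_j(y)\gamma_{j-1}(y)\le\alpha^2/8 .$$

Let $U_j=\{y\in A_{t^*}:\gamma_j(y)\ge\alpha/2\}$. The horizons decrease, so $U_{j-1}\subseteq U_j$. The first inequality gives $\mu_j(U_j)\ge\alpha/2$, and the second gives $\mu_j(U_{j-1})\le\alpha/4$. Thus all $s+1$ inclusions in $U_1\subseteq\cdots\subseteq U_{s+2}$ are strict. This contradicts $|A_{t^*}|\le s$. $\square$

### 4.3 From rounds to functions of low degree

The only part of a round that involves many states is the assertion that no alarm rang earlier. We replace it by a polynomial in the number of alarms. The polynomial combines two classical devices: summation of a series after a conformal change of variable, and the form $(1-y)R(y)^2$ of Selberg's lower bound sieve.

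**Proposition 4** *Let $0<\eta\le1$ and $0<\delta\le1$. There is a real polynomial $L$ of degree $O(\eta^{-1}\ln(2/(\eta\delta)))$ such that, for all integers $y\ge0$,*

$$1_{\{y=0\}}-\delta e^{\eta y}\le L(y)\le1_{\{y=0\}} .$$

Proof:

Let $a=e^{\eta/4}$ and $\phi(z)=(1-z)/(1-z/a^2)$. This function is analytic for $|z|<a^2$. It satisfies $\phi(0)=1$ and $\phi(1)=0$, and $|\phi(z)|=a$ when $|z|=a$. Write

$$\phi(z)^y=\sum_{i\ge0}c_i(y)z^i .$$

Since $\phi(0)=1$, each $c_i$ is a real polynomial in $y$ of degree at most $i$. Cauchy's estimate gives $|c_i(y)|\le a^{y-i}$ for integers $y\ge0$.

Let $R=c_0+\cdots+c_j$. Then $R(0)=1$. For $y\ge1$ the full series vanishes at $z=1$, so $|R(y)|\le a^{y-j}/(a-1)$.

Put $L(y)=(1-y)R(y)^2$. Then $L(0)=1$. Using $a-1\ge\eta/4$ and $y\le(2/\eta)e^{\eta y/2}$, we obtain for $y\ge1$

$$0\ge L(y)\ge-32\,\eta^{-3}e^{-\eta j/2}e^{\eta y}.$$

It suffices to take $j=\lceil(2/\eta)\ln(32/(\eta^3\delta))\rceil$. $\square$

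**Theorem 5** *For $0<\epsilon\le1/2$, there are functions $f^-$ and $f^+$ of degree $O(s^5\ln s\,\ln(1/\epsilon))$ such that $f^-\le1_C\le f^+$ on all sequences of states, and $\mathbb E_Q(f^+-f^-)\le\epsilon$.*

Proof:

First consider one round, started at $(t,x)$ with horizon $h$. Its *outcome* is the pair $o=(t',y)$ of time and state at which it ends. Let $Y_o$ count the alarms of this round that ring before $t'$. Define an indicator $I_o$ as follows.

- If $t'<\min(h+1,T)$, it indicates that $S_{t'}=y$ and that some alarm rings at $t'$.
- If $t'=\min(h+1,T)$, it indicates only that $S_{t'}=y$.

The outcome is $o$ iff $I_o=1$ and $Y_o=0$. Both functions involve only times in $(t,t']$. The function $I_o$ depends on at most $s+2$ states, and $Y_o$ has degree at most 2.

Put $\eta=\lambda/2$ and $\Lambda=4/\lambda$. Let $Y$ count all alarms of the round that ring. Then $\sum_oI_o\le Y+1$ and $Y_o\le Y$. By A3, under $Q_{t,x}$,

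$$\sum_o\mathbb E\big[I_oe^{\eta Y_o}\big]\le\mathbb E\big[(Y+1)e^{\lambda Y/2}\big]\le\frac2\lambda\,\mathbb E\,e^{\lambda Y}\le\Lambda . \tag{3}$$

Next, let $m=\lceil\log_2(2/\epsilon)\rceil$ and $r=m(s+2)$. A *record* $\rho$ is a sequence of at most $r$ successive outcomes, beginning at time 0, whose last outcome is the first to stop the algorithm. A record fixes the starting point, horizon and alarms of each of its rounds. Define

$$I_\rho=\prod_{o\in\rho}I_o,\qquad Y_\rho=\sum_{o\in\rho}Y_o .$$

A sequence of states produces the record $\rho$ iff $I_\rho=1$ and $Y_\rho=0$. The event $I_o=1$ fixes the state at the end of its round. So the Markov property, inequality (3) and induction on $r$ give

$$\sum_\rho\mathbb E_Q\big[I_\rho e^{\eta Y_\rho}\big]\le\Lambda^r . \tag{4}$$

Take $L$ from Proposition 4 with $\delta=\epsilon/(2\Lambda^r)$, and put

$$f^-=\sum_{\rho\text{ accepting}}I_\rho L(Y_\rho),\qquad f^+=1-\sum_{\rho\text{ rejecting}}I_\rho L(Y_\rho). \tag{5}$$

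Each term $I_\rho L(Y_\rho)$ is at most the indicator that $\rho$ is produced. A sequence produces at most one record, and the algorithm is always correct. Hence $f^-\le1_C\le f^+$. By Propositions 3 and 4 and inequality (4),

$$\mathbb E_Q(f^+-f^-)=1-\sum_\rho\mathbb E_Q[I_\rho L(Y_\rho)]\le2^{-m}+\delta\Lambda^r\le\epsilon .$$

The degree is at most $r(s+2)+2\deg L$. Here $r=O(s\ln(1/\epsilon))$ and $\deg L=O(\lambda^{-1}r\ln\Lambda)$. Since $1/\lambda=O(s^4)$, the stated bound follows. $\square$

### 4.4 Networks of bounded pathwidth

**Proposition 6** *There is an absolute constant $c$ such that every graph $G$ of pathwidth at most $w$ satisfies*

$$e_k(G)\le2\exp\!\big(-k/(cD^{6(w+1)})\big).$$

Proof:

Let $Q$ be a network over $G$, and let $K_1,\ldots,K_T$ be a path decomposition of width at most $w$. Let $S_t$ be the tuple of $K_t$. It has at most $s=D^{w+1}$ values. The set $K_t$ separates the other variables of earlier sets from the other variables of later sets. Hence $S_1,\ldots,S_T$ is a Markov chain under $Q$.

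Given a conjunction $C$, let $A_t$ be the set of tuples of $K_t$ that satisfy its conditions. Then $C=\{S_t\in A_t\text{ for all }t\}$, and Theorem 5 applies. Passing from the $S_t$ to the original variables multiplies the degree by at most $w+1\le\log_2s$. The resulting degree is at most $cs^6\ln(1/\epsilon)$.

Put $\epsilon=\exp(-k/(cs^6))$. If $\epsilon\le1/2$, the claim follows from (2). Otherwise the claimed bound exceeds 1. $\square$

## 5 What can a tree hide?

Trees have cliques of size two, but their pathwidth is unbounded. We show that Proposition 6 fails completely for them.

The network below describes a message sent from the root. Usually it is routed to a single leaf, where it rarely causes a fault. Occasionally a switch floods all its exits. In the true PDM, a message that is never flooded always causes a fault. The extra faults are offset by a slight reduction of faults during floods, and each layer of switches hides the exchange from one more variable.

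**Proposition 7** *Let $k\ge1$ and $0<\epsilon<1$. There is a network $Q$ over a complete binary tree of height $O(k\ln(2k/\epsilon))$, with at most four values per variable, and there is a PDM $P$ that $k$-agrees with $Q$, such that the tuple $C=\{\text{all leaves are }0\}$ satisfies*

$$Q(C)-P(C)\ge1-\epsilon .$$

Proof:

Let $p=\epsilon/(2k+1)$, and let $M=2^b$ be the least power of two with $M\ge4/p^4$. A *switch* is a complete binary tree with $b$ levels. It has $M$ exits, two below each bottom node. Let $F_0$ be a single leaf. Let $F_j$ be a switch with a copy of $F_{j-1}$, called a subtree, attached at each exit. Then $F_k$ is a complete binary tree of height $kb$.

Leaves take values 0 and 1. Switch nodes take values 0, *left*, *right* and *both*. A copy of $F_j$ is either *idle* or *active*. In an idle copy, all variables are 0. The law $Q_j$ of an active copy is defined recursively. Under $Q_0$, the leaf is 1 with probability $p$. For $j\ge1$ there are two cases.

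- With probability $1-p$ the switch *routes*. A uniformly random exit is chosen. The nodes on the path to it take the values *left* or *right* that point along the path, and the other switch nodes are 0. Only the subtree at that exit is active.
- With probability $p$ the switch *floods*. All its nodes take the value *both*, and all $M$ subtrees are active and independent.

This law can be generated from the root downwards, each node using only the value of its parent. Inside a switch, a child of *both* is *both*, a child that is pointed to chooses *left* or *right* uniformly, and any other child is 0. A subtree is active iff the node above it is *both* or points to it. Hence $Q=Q_k$ is a network over $F_k$.

We now define functions $f_j$ on the support of $Q_j$. Let $f_0=-1$ if the leaf is 0, and $f_0=(1-p)/p$ if it is 1. For $j\ge1$, if the top switch routes, let $f_j$ be the value of $f_{j-1}$ on the active subtree. If it floods, let $v_a$ be the value of $f_{j-1}$ on subtree $a$, and put

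$$f_j=-\frac12\,\mathrm{Im}\prod_{a=1}^M(1+2\mathrm i\kappa v_a),\qquad\kappa=\frac{1-p}{pM}.$$

This is a Riesz product with imaginary coefficients. It equals $-\kappa\sum_av_a$ plus multiples of products of three or more distinct $v_a$.

We claim that $-1\le f_j\le1/p$. This holds for $j=0$ and is preserved by routing. For a flood, $|v_a|\le1/p$ gives

$$|f_j|\le\tfrac12\exp(2M\kappa^2/p^2)\le\tfrac12\exp\!\big(2/(p^4M)\big)\le\tfrac12e^{1/2}<1 .$$

Next we show by induction that the signed measure $\nu_j=f_jQ_j$ has zero marginal on every set $V$ of at most $j$ variables. For $j=0$, this says that $f_0$ has mean zero.

For $j\ge1$, expand $\nu_j$ as a linear combination of product measures, with one factor for the top switch and one for each subtree. Each factor is either $\nu_{j-1}$ or a probability measure. There are three kinds of terms:

1. for each $a$, a routing term with coefficient $(1-p)/M$ and with $\nu_{j-1}$ on subtree $a$ only;
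2. for each $a$, a flooding term with coefficient $-p\kappa=-(1-p)/M$ and with $\nu_{j-1}$ on subtree $a$ only;
3. flooding terms with $\nu_{j-1}$ on at least three subtrees.

By the inductive assumption, a term with $\nu_{j-1}$ on subtree $a$ has zero marginal on $V$ unless $V$ consists of $j$ variables of that subtree. This eliminates the third kind. If $V$ does lie in subtree $a$, the two remaining terms have opposite marginals on $V$ and cancel. The induction is complete.

It follows that $P=Q+\nu_k$ is a PDM that $k$-agrees with $Q$. Let $H$ be the event that no switch floods, so that $Q(H)=(1-p)^k$. On $H$ exactly one leaf is active, and $f_k$ is the value of $f_0$ at that leaf. Hence $P(H)=Q(H)$ and $P(C\cap H)=0$. Therefore

$$Q(C)\ge(1-p)^{k+1}\ge1-(k+1)p,\qquad P(C)\le1-(1-p)^k\le kp .$$

The difference is at least $1-(2k+1)p=1-\epsilon$. $\square$

For fixed $\epsilon$, the tree has $n=k^{O(k)}$ nodes. So agreement of order $\Omega(\log n/\log\log n)$ can coexist with an almost totally wrong answer.

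Zero probabilities are inessential. Perturb the tables of $Q$ slightly to obtain a positive tree network $Q'>(1-\epsilon)Q$, and use $P'=Q'+(1-\epsilon)\nu_k$. The gap is then at least $(1-\epsilon)^2$. Also, coding each variable by two bits gives an example with binary variables and cliques of size at most four.

The example shows that connectivity of the learned graph, proposed as a halting condition in [15, Theorem 15], is not sufficient. For $k\ge3$, a single link search on $P$ that examines the links of the tree first will add them all and then stop. The tree is connected. It is not an I-map of $P$, since $P$ would then be determined by its marginals on the links and would equal $Q$.

## 6 The dividing line

We use the theorem of Bienstock, Robertson, Seymour and Thomas [3]: for every forest $F$ with $v$ nodes, every graph of pathwidth at least $v-1$ contains $F$ as a minor. Together with Propositions 6 and 7, it gives our main result.

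**Theorem 8** *Fix $D\ge4$. Let $\mathcal G$ be a class of graphs with arbitrarily many nodes, and let $e_k(\mathcal G)=\sup_{G\in\mathcal G}e_k(G)$.*

1. *If all graphs in $\mathcal G$ have pathwidth at most $w$, then for every $k\ge1$,*
$$2^{-k-1}\le e_k(\mathcal G)\le2\exp\!\big(-k/(cD^{6(w+1)})\big).$$
2. *If the pathwidth of $\mathcal G$ is unbounded, then $e_k(\mathcal G)=1$ for every $k\ge1$.*

*Part 1 also holds for $D=2$ and $D=3$.*

Proof:

The upper bound in part 1 is Proposition 6. For the lower bound, let $Q$ consist of independent fair bits, and let $P$ impose even parity on $k+1$ of them. The two PDMs $k$-agree. Their probabilities that those bits are all 0 differ by $2^{-k-1}$.

For part 2, fix $k$ and $\epsilon$, and take the tree $F_k$ of Proposition 7. Some $G\in\mathcal G$ contains $F_k$ as a minor. Since no node of $F_k$ has more than three neighbours, $G$ contains a subdivision of $F_k$ as a subgraph.

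Extend $P$ and $Q$ to $G$ as follows. Each subdividing node copies the upper end of its link, and all nodes outside the subdivision are 0. The extension of $Q$ factorizes over nodes and links of $G$, so $G$ is an I-map of it. Any $k$ variables are functions of at most $k$ original variables, so the extensions $k$-agree. Hence $e_k(G)\ge1-\epsilon$. $\square$

There is thus no intermediate behaviour. If some fixed order gives any error bound below 1 on a class of structures, then the error on that class decreases exponentially with the order.

## 7 Halting a multi-link search

### 7.1 Local optima answer all queries

Consider a Bayesian network $Q$ in which the parents of $X_t$ are among $X_1,\ldots,X_{t-1}$, and whose tables are the conditional probabilities of the PDM $P$. Let $\Phi_t$ be the set of variables among $X_1,\ldots,X_t$ that have a child after $X_t$. The *width* of the network is $\max_t|\Phi_t|$.

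Call the network *$\ell$-stable* if, in $P$, each $X_t$ is independent of every set of at most $\ell$ other predecessors given its parents. Equivalently, no addition of at most $\ell$ links from predecessors into one node decreases the entropy score, which is the sum of the conditional entropies in $P$ of the nodes given their parents. An $\ell$-link search that respects the ordering stops only at such a network.

**Corollary 9** *In any PDM $P$, an $\ell$-stable network $Q$ of width $w<\ell$ satisfies, for every conjunction $C$,*

$$|P(C)-Q(C)|\le2\exp\!\big(-(\ell-w)/(cD^{6(w+1)})\big).$$

Proof:

The sets $\Phi_{t-1}\cup\{X_t\}$ form a path decomposition of the moral graph of width at most $w$. By Proposition 6, it suffices to show that $P$ and $Q$ $(\ell-w)$-agree.

Let $|V|\le\ell-w$, and put $W_t=\Phi_t\cup(V\cap\{X_1,\ldots,X_t\})$. Suppose that $P$ and $Q$ have the same marginal on $W_{t-1}$, as they do on the empty set $W_0$. The set $W_{t-1}$ contains the parents of $X_t$ and has at most $\ell$ members. By stability, $P$ and $Q$ give $X_t$ the same conditional distribution given $W_{t-1}$. So they have the same marginal on $W_t\subseteq W_{t-1}\cup\{X_t\}$. Finally, $W_n=V$. $\square$

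The width can be read from the learned network. For fixed $D$ and $w$, inequality (1) shows that a lookahead of $O(\log(1/(\epsilon\gamma)))$ makes every posterior correct to within $\epsilon$, provided that the network gives the evidence probability at least $\gamma$. The number of variables in the query plays no role.

### 7.2 A halting test from finite data

Marginals are known only approximately from data. As in the moment-matching approach to testable learning [11], it is enough to bound the coefficients of $f^-$ and $f^+$.

**Corollary 10** *Fix $D$ and $w$. Let $0<\epsilon,\beta\le1/2$ and $k=\lceil cD^{6(w+1)}\ln(1/\epsilon)\rceil$. There is a test that takes a DMN and independent cases from an arbitrary PDM $P$, and uses $n^{O(\log(1/\epsilon))}\log(1/\beta)$ cases and arithmetic operations. With probability at least $1-\beta$, the following hold simultaneously for all DMNs $Q$ of pathwidth at most $w$.*

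1. *If $P$ and $Q$ $k$-agree, the test accepts $Q$.*
2. *If the test accepts $Q$, then $|P(C)-Q(C)|\le2\epsilon$ for every conjunction $C$.*

Proof:

We first bound the functions (5) used in Proposition 6. There are at most $(sn+1)^r$ records, and $0\le Y_\rho\le(s+1)n$. Both $r$ and $d=\deg L$ are at most $k$. Since $|L(y)|\le e^y$ at nonnegative integers, Newton interpolation at $0,\ldots,d$ gives $|L(y)|\le(2e(y+1))^d$ there. Hence $|f^\pm|\le n^{O(k)}$.

Fix a reference value for each variable. By Möbius inversion, a function of degree at most $k$ is a linear combination of indicators of tuples of at most $k$ variables, all with non-reference values. Each coefficient is an alternating sum of at most $2^k$ values of the function. So the absolute values of the coefficients of $f^\pm$ sum to at most $B=n^{O(k)}$, uniformly in $Q$ and $C$.

Put $\tau=\epsilon/(2B)$. The test accepts iff every tuple of at most $k$ variables has a frequency within $\tau$ of its probability under $Q$. These probabilities are computed by junction tree propagation.

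By Hoeffding's inequality and a union bound, the stated number of cases puts all frequencies within $\tau$ of their probabilities under $P$, with probability at least $1-\beta$. On this event part 1 is immediate. Acceptance implies $|\mathbb E_Pf^\pm-\mathbb E_Qf^\pm|\le2\tau B=\epsilon$, which gives part 2. $\square$

The network may be learned from the same cases, by any method. The test need not discover the large PI submodels of the domain. It certifies that they do not change the probability of any conjunction by more than $2\epsilon$.

### 7.3 Comparison with concept learning

The same approximation has a consequence for classification. Suppose that every concept in a class is within $L_1$ distance $\epsilon$ of a polynomial of degree $k$, under the distribution of the attributes. Then $L_1$ polynomial regression takes time $\mathrm{poly}(n^k,1/\epsilon)$ and, for arbitrary labels, comes within $O(\epsilon)$ of the error of the best concept with high probability [13] (see also [10]). The function $f^-$ in Proposition 6 is such a polynomial.

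**Corollary 11** *Fix $w$. If $n$ binary attributes follow an unknown network of pathwidth at most $w$, then conjunctions can be learned agnostically, with excess error $\epsilon$, in time $n^{O(\log(1/\epsilon))}$.*

Polynomial time for fixed $\epsilon$ was known for product distributions [4, 13] and for symmetric distributions [10]. Corollary 11 permits arbitrarily strong and long-range dependence, and the learner does not have to find the network.

## 8 Remarks

We have shown that the restriction to small queries in inference-oriented learning can be removed exactly when the learned structures have bounded pathwidth. On such structures, a lookahead independent of the size of the domain controls the probability of every conjunction, whatever dependence the search has missed. Parity shows that no such lookahead can guarantee an I-map, or accurate posteriors for arbitrarily improbable evidence.

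Three questions remain open. Our sufficient order is exponential in the pathwidth $w$, whereas Proposition 7 shows only that order $\Omega(w/\log w)$ is necessary. The converse in Theorem 8 uses four values, and we do not know whether the same classes of graphs arise for two or three values. Finally, Proposition 7 rules out halting tests for trees that rely on marginals of fixed order, but it does not exclude efficient tests of another kind.
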